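# Regression Adjustment Restores Asymptotic Normality in Complex Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Design-based estimation theory covers experiments with nearly arbitrary dependence between assignments. At that level of generality it has no central limit theorem, and the usual estimators can have non-normal limits. This paper shows that regression adjustment removes the non-normality. We assume bounded fourth moments, a bounded largest eigenvalue of the first-order design matrix, and one new condition: no bounded statistic of the assignment can be predicted from a vanishing random fraction of its coordinates. We construct an estimator that is exactly unbiased and asymptotically normal for every sequence of potential outcomes. Normality costs no precision. Any limit law of the inverse-probability weighted estimator, or of a regression estimator from a prespecified class of entropy $o(n)$, is the limit law of the new estimator convolved with noise. Wald intervals based on a plug-in variance bound are asymptotically valid. The new condition cannot be dropped: there is a four-wise independent design under which no estimator is uniformly root-$n$ normal.

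**Keywords:** Randomized experiments, design-based inference, central limit theorem, regression adjustment.

## 1. Introduction

Economic experiments often combine stratification, rejection of unbalanced assignments, and spillovers through a network. Chang (2023) develops a single estimation theory for such designs. Its main input is $\sigma_{\max}(\Omega)$, the largest eigenvalue of the covariance matrix of the inverse-probability weighted assignment indicators. When this number is bounded, inverse-probability weighted (IPW) and generalized regression (GR) estimators converge at rate $\sqrt n$. Further conditions on fourth-order assignment probabilities give consistent estimates of variance bounds.

The theory does not supply a limiting distribution. Chang (2023, Section 4.3) observes that no central limit theorem (CLT) is available at this generality and suggests Chebyshev's inequality as a fallback. At the 95 percent level, this replaces the critical value 1.96 by 4.47. A better proof cannot close the gap, because the estimators in question need not be asymptotically normal. We ask instead whether some other estimator is asymptotically normal and at least as precise. The paper makes three contributions.

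The first is a structure theorem for non-normality (Theorem 1). Every design determines a dictionary of vectors, and a linear statistic is close to normal when its coefficients are nearly orthogonal to the dictionary. We prove that the dictionary has vanishing Gaussian complexity if and only if quadratic forms in the assignment indicators obey a law of large numbers. Thus a condition on moments of order four confines departures from normality of all orders to a statistically small set of directions.

The second, and main, contribution is an estimator that adjusts for these directions (Theorems 3 and 4). We call it the *normalizing GR estimator* (Norm-GR). It is exactly unbiased and asymptotically normal. In the sense of a convolution theorem, it dominates IPW and every GR estimator from a prespecified class, which may be nonparametric or have $o(n)$ parameters. Besides bounded moments and bounded $\sigma_{\max}(\Omega)$, it requires only that a small random subsample of the assignment carry no information about any fixed statistic. No dependency graph, exchangeability or explicit form of the design is needed.

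The third is an impossibility result (Theorem 2). One design satisfies the design conditions in Chang (2023) and yet admits no estimator, linear or otherwise, that is root-$n$ normal for all bounded outcomes. Some additional condition is therefore unavoidable.

### 1.1 Literature Review

Existing design-based CLTs concern given estimators under structured designs. Examples include Hájek (1964) and Li and Ding (2017) without interference, and Aronow and Samii (2017), Leung (2022), Park and Wager (2026), and He and Tchetgen Tchetgen (2026) with interference. Sävje, Aronow, and Hudgens (2021) show that Chebyshev's inequality can be sharp for the IPW estimator. Kandiros, Harshaw, and Sävje (2026) and Karwa and Airoldi (2026) optimize over all estimators, but study mean squared error rather than limit laws.

The closest precedent is rerandomization on a fixed number of covariates. Li, Ding, and Rubin (2018) show that the difference in means converges to a normal variable plus an independent truncated component. Li and Ding (2020) show that adjusting for those covariates removes the second component. Yuan, Li, and Li (2026) study rerandomization under interference. Our results show that this phenomenon does not depend on the form of the design, and that it persists when no linear model of dimension $o(n)$ accounts for the non-normality.

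Variance-minimizing adjustment goes back to Lin (2013), and we use the feasible criterion of Chang (2023). Unbiased adjustment by sample splitting is developed by Aronow and Middleton (2013), Lu, Shi, Liu, and Ding (2025), and Yu, Zhao, and Liu (2026), who exploit independence or conditional independence between folds. Our cross-fitting inequality (Lemma A.4) needs neither.

Several ideas come from probability and machine learning. Sudakov (1978), Diaconis and Freedman (1984), and Bobkov, Chistyakov, and Götze (2020) prove normality for *most* coefficient vectors, whereas design-based inference needs a statement about *every* vector. Our dictionary consists of the Stein vectors used in non-Gaussian component analysis (Blanchard et al., 2006), where a low-dimensional non-Gaussian subspace is assumed. The quadratic-form condition appears in random matrix theory (Yaskov, 2016). Measuring a set of gradients by its Gaussian width follows Eldan (2018), and our bound on that width resembles the information argument of Katz and Trevisan (2000). The new assumption is a form of the absence of sparse reconstruction, studied for spin systems by Galicza and Pete (2024).

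Section 2 gives the setup and Section 3 gives examples. Section 4 contains the structure and impossibility theorems. Section 5 presents the estimator. Proofs are in the appendices.

## 2. Setup and Notations

There are $n$ units with nonrandom potential outcomes $y_i(a)$, where $a$ is a treatment arm or a correctly specified exposure. The parameter is
$$\mu_n=\frac1n\sum_{i=1}^n\sum_{a=1}^k c_a y_i(a),$$
where the contrast $c$ is fixed and $a=1,\dots,k$ are the arms that enter it.

Index the $N=kn$ pairs $(a,i)$ by $j$. Let $D_j$ indicate that potential outcome $j$ is observed, and let $\pi_j=\mathrm E[D_j]>0$. The law of $D\in\{0,1\}^N$ is known.

### 2.1 Notation

Define
$$\xi_j=\frac{D_j}{\pi_j}-1,\qquad \Omega=\mathrm E[\xi\xi'],\qquad u_{(a,i)}=\frac{c_ay_i(a)}{\sqrt n}.$$
The matrix $\Omega$ is the first-order design matrix of Middleton (2021). For a vector of imputations $g\in\mathbb R^N$, scaled like $u$, the GR estimator and its error are
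$$\hat\mu(g)=\frac1{\sqrt n}\sum_j\Big\{g_j+\frac{D_j}{\pi_j}(u_j-g_j)\Big\},\qquad \sqrt n\{\hat\mu(g)-\mu_n\}=\xi'(u-g).$$
The IPW estimator is $\hat\mu(0)$.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\circ$ for the entrywise product. The letter $G$ denotes a standard Gaussian vector, and $\mathrm i=\sqrt{-1}$. For a set $\mathcal C\subset\mathbb R^N$, put $|v|_{\mathcal C}=\sup_{x\in\mathcal C}|x'v|$.

A *$\delta$-sample* is a random set $T$ that contains each index independently with probability $\delta$, independently of the assignment. We write $D_T=(D_j)_{j\in T}$. Conditioning on $D_T$ includes conditioning on $T$.

### 2.2 Asymptotic Schemes

We consider a sequence of populations and designs with $n\to\infty$, and often suppress the index $n$. For a bounded sequence $s_n$, the notation $X_n\approx\mathcal N(0,s_n^2)$ means that $\mathrm E e^{\mathrm itX_n}-e^{-t^2s_n^2/2}\to0$ for every $t$. If $\liminf s_n>0$, this is equivalent to $X_n/s_n\to_d\mathcal N(0,1)$.

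The first two assumptions are those used for root-$n$ estimation in Chang (2023).

**Assumption 1 (Bounded fourth moments).** $n^{-1}\sum_{a,i}y_i(a)^4=O(1)$.

**Assumption 2 (Bounded complexity).** $\sigma_{\max}(\Omega)\le\sigma$ for a constant $\sigma\ge1$.

Assumption 1 gives $N\sum_ju_j^4=O(1)$, and hence $\|u\|=O(1)$. Since $1/\pi_j=1+\Omega_{jj}$, Assumption 2 bounds both $1/\pi_j$ and $|\xi_j|$ by $b=1+\sigma$.

Define the *predictability* of the design by
$$\theta_n(\delta)=\sup_{F:\{0,1\}^N\to[-1,1]}\mathrm{Var}\big(\mathrm E[F(D)\mid D_T]\big),\qquad T\text{ a }\delta\text{-sample}.$$
This is nondecreasing in $\delta$.

**Assumption 3 (No sparse prediction).** $\lim_{\delta\downarrow0}\limsup_{n}\theta_n(\delta)=0$.

In words, looking at one percent of the indicators should reveal little about any given summary of the assignment. For independent indicators, $\theta_n(\delta)\le\delta$.

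**Definition 1.** A sequence of nonempty compact sets $\mathcal C_n\subset\mathbb R^N$ is *small* if $\sup_{x\in\mathcal C_n}\|x\|=O(1)$ and $\mathrm E|G|_{\mathcal C_n}=o(\sqrt N)$.

A bounded class is small if its log covering number is $o(n)$ at every fixed scale. This includes Lipschitz parametric models on a compact parameter set, and bounded parts of linear models with $o(n)$ regressors. Smallness is preserved by finite unions and symmetric convex hulls. By the Sudakov–Fernique inequality, it is also preserved by linear maps of bounded norm.

## 3. Examples: Network Experiments and Restricted Randomization

Let $Z=(Z_1,\dots,Z_m)$ be a vector of finite-valued assignments. Consider the following condition, for constants $\delta_0,\gamma\in(0,1)$ and a $\delta_0$-sample $T$:
$$\mathrm E\,\mathrm{Var}(F(Z)\mid Z_T)\ge\gamma\,\mathrm{Var}(F(Z))\quad\text{for all }F.\tag{1}$$
It says only that no statistic can be recovered almost perfectly from a $\delta_0$-sample.

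**Proposition 1.** *Suppose that an experiment has the following components, with constants that do not depend on $n$.*

1. *A candidate assignment $Z$ is drawn from a law satisfying (1).*
2. *The draw is repeated until it falls in a set $\mathcal A$. The set is arbitrary, subject to $\mathrm P(Z\in\mathcal A)\ge p>0$.*
3. *Each $D_j$ is a function of at most $d$ coordinates of the accepted draw, and each coordinate enters at most $d$ of these functions.*

*If the resulting $\pi_j$ are bounded away from zero, then Assumptions 2 and 3 hold.*

*Moreover, (1) holds with $\gamma=(1-\delta_0)^\eta$ if, for every set $S$ and all functions $g_l$,*
$$\mathrm{Var}\Big(\sum_lg_l(Z_l)\,\Big|\,Z_S\Big)\le\eta\sum_l\mathrm{Var}(g_l(Z_l)\mid Z_S).\tag{2}$$

Condition (2) is spectral independence (Anari, Liu, and Oveis Gharan, 2020), a conditional analogue of Assumption 2. It holds with $\eta=1$ for Bernoulli designs. It holds with $\eta=2$ for complete, stratified and paired randomization, and for binary designs whose pairwise correlations stay nonpositive under conditioning on any subset of assignments. The last class contains all strongly Rayleigh designs (Borcea, Brändén, and Liggett, 2009).

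The assumptions do not make the usual estimators normal. In the next two examples there are two arms, $\chi_i=\pm1$ denotes treatment or control, and $\mu_n$ is the average treatment effect. Appendix D verifies both examples.

**Example 1 (Undercoverage).** Let $y_i(1)=y_i(0)=x_i\in\{\pm1\}$. Flip fair coins, and accept the draw unless $a_1<|n^{-1/2}\sum_ix_i\chi_i|<a_2$. Assumptions 1–3 hold. For suitable constants $a_1$ and $a_2$, the nominal 95 percent Wald interval around the IPW estimator has limiting coverage 75 percent, even when it uses the true variance.

**Example 2 (Many non-normal directions).** Let $U$ be an $n\times n$ orthogonal matrix with entries $\pm n^{-1/2}$ and columns $U_l$. Assign $\chi=\operatorname{sign}(U\zeta+G)$, where $\zeta$ is a vector of independent fair signs, independent of $G$. Assumptions 2 and 3 hold.

For each of the $n$ orthogonal outcome vectors $y(1)=y(0)=\sqrt n\,U_l$, no limit law of the IPW estimator is normal. Given any linear model of dimension $o(n)$, the same is true after optimal adjustment for most $l$.

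## 4. Normal Approximation

### 4.1 The directions of non-normality

For $v\in\mathbb R^N$, let
$$\varphi(v)=\mathrm E\,e^{\mathrm i\xi'v},\qquad \psi(v)=\mathrm E\big[(\xi-\mathrm i\Omega v)\,e^{\mathrm i\xi'v}\big].$$
If $\xi$ were Gaussian, $\psi$ would vanish.

**Definition 2.** The *Stein dictionary* of radius $K$ is
$$\mathcal S_K=\{\operatorname{Re}\psi(v),\ \operatorname{Im}\psi(v):\|v\|\le K\}.$$

The dictionary depends only on the design. The following lemma is the characteristic-function form of Stein's method (Tikhomirov, 1980).

**Lemma 1.** *If $r'\Omega w=0$ and $|t|\,\|r\|+\|w\|\le K$, then*
$$\big|\varphi(tr+w)-e^{-t^2r'\Omega r/2}\varphi(w)\big|\le2|t|\,|r|_{\mathcal S_K}.$$

Thus, when $r$ is nearly orthogonal to the dictionary, $\xi'r$ is nearly normal. It is also nearly independent of the linear statistics uncorrelated with it. If $\xi$ consists of independent signs, then $|\psi_j(v)|\le|v_j|^3/3$, and the lemma recovers the familiar condition $\max_j|r_j|\to0$.

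Regressing $u$ on the dictionary would produce such a residual $r$. The question is whether the dictionary is small enough for that regression to be feasible. The answer depends on
$$\kappa_n=\sup_{B=B',\ \|B\|\le1}\frac1N\,\mathrm E\big|\xi'B\xi-\operatorname{tr}(B\Omega)\big|.$$

**Theorem 1.** *Under Assumption 2, the following are equivalent.*

(i) *$\kappa_n\to0$.*

(ii) *$\mathcal S_K$ is small for every fixed $K$.*

(iii) *There is a small sequence $\mathcal C_n$ such that $\xi'r_n\approx\mathcal N(0,r_n'\Omega r_n)$ for all nonrandom $r_n$ with $\|r_n\|=O(1)$ and $|r_n|_{\mathcal C_n}\to0$.*

*All three hold if Assumption 3 also holds.*

### 4.2 Moment conditions on the design are not enough

Theorem 1 identifies what to adjust for. It does not say that the adjustment can be learned from one experiment, and without Assumption 3 this can be impossible.

Let $n=2^m$ with $m$ even, and label the units by $x\in\mathbb F_2^m$. The *quadratic design* draws a uniformly random polynomial function $q:\mathbb F_2^m\to\mathbb F_2$ of degree at most two, and treats unit $x$ when $q(x)=0$. Let $\mu_n$ be the average treatment effect.

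**Theorem 2.** *Under the quadratic design, any four assignments are independent fair coins. For every estimator $\hat\mu$, possibly randomized, and every integer $1\le\ell\le m/2$,*
$$\max_{y\in\{\pm1\}^{2n}}\mathrm P\big(\sqrt n\,|\hat\mu-\mu_n|\ge2^\ell\big)\ge2^{-5\ell^2}.$$
*Consequently, there is no sequence of estimators and constant $C$ such that every sequence of $\pm1$-valued potential outcomes has $\sqrt n(\hat\mu-\mu_n)\approx\mathcal N(0,s_n^2)$ for some $s_n\le C$.*

By four-wise independence, the design matrix and the fourth-order design tensor of Chang (2023) are those of a Bernoulli design. No condition on these two objects that admits Bernoulli designs can therefore guarantee an asymptotically normal estimator.

## 5. Model-Assisted Estimators and Optimality

### 5.1 The Norm-GR estimator

Let $\mathcal G_n$ be a small class of imputation vectors that contains $0$. It represents the researcher's covariate model. Without covariates, take $\mathcal G_n=\{0\}$. For an integer $K\ge2$, define
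$$A=\Omega+K^{-1}I,\qquad \mathcal F=\text{symmetric convex hull of }\ \mathcal G_n\cup KA^{-1}\mathcal S_K.$$
The population adjustment, its residual and the residual variance are
$$f=\arg\min_{g\in\mathcal F}(u-g)'A(u-g),\qquad r=u-f,\qquad s_n^2=r'\Omega r.\tag{3}$$

**Algorithm 1 (Norm-GR).**

1. Draw $\tau$ uniformly from $[1/K,2/K]$, and let $T$ be a $\tau$-sample. Set
$$\tilde u_j=\frac{\mathbf 1\{j\in T\}\,D_j}{\tau\,\pi_j}\,u_j.$$
2. Compute $\hat f=\arg\min_{g\in\mathcal F}\{g'Ag-2\tilde u'Ag\}$.
3. With $\mathrm E^*$ denoting the average over $(\tau,T)$ holding the data fixed, output
$$\hat\mu^{\mathrm{Norm}}=\hat\mu(0)-\frac1{\sqrt n}\,\mathrm E^*\Big[\big(\xi-\mathrm E[\xi\mid D_T]\big)'\hat f\Big].$$

Step 2 is the Opt-GR criterion of Chang (2023), with a ridge term, evaluated on a subsample and minimized over a larger class. Step 3 centers the correction given the indicators used in fitting. The output depends only on the design and the observed data.

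**Theorem 3.** *Suppose that Assumptions 2 and 3 hold. There are integers $\bar K_n\to\infty$, depending only on the designs and on $\mathcal G_n$, with the following property. If $K=K_n\to\infty$ and $2\le K_n\le\bar K_n$, then for every sequence of potential outcomes satisfying Assumption 1:*

(i) *(Unbiasedness) $\mathrm E[\hat\mu^{\mathrm{Norm}}]=\mu_n$ for every $n$.*

(ii) *(Normality) $\mathrm E\big|\sqrt n(\hat\mu^{\mathrm{Norm}}-\mu_n)-\xi'r\big|\to0$, and*
$$\sqrt n(\hat\mu^{\mathrm{Norm}}-\mu_n)\approx\mathcal N(0,s_n^2).$$

(iii) *(No harm) $s_n^2\le\min_{g\in\mathcal G_n}n\,\mathrm{Var}\{\hat\mu(g)\}+o(1)$.*

(iv) *(Convolution) Let $g_n\in\mathcal G_n$ be nonrandom. If $s_n\to s$ and $\sqrt n\{\hat\mu(g_n)-\mu_n\}\to_d Q$ along a subsequence, then $Q=\mathcal N(0,s^2)*\nu$ for some probability law $\nu$.*

Because the outcome sequence is arbitrary, the convergence is uniform over outcomes with a given fourth-moment bound.

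**Remark 1.** Part (iv) has the form of the convolution theorem of Hájek (1970). By Anderson's lemma, the limit of Norm-GR gives at least as much probability as $Q$ to every interval centered at zero. The QMLE, no-harm and optimal GR estimators of Chang (2023) are, under the conditions there, asymptotically equivalent to estimators $\hat\mu(g_n)$. They are covered when $\mathcal G_n$ contains their population imputations. Norm-GR itself needs no identification condition on regression coefficients.

### 5.2 Variance bound estimation and inference

Let $p_{jl}=\mathrm E[D_jD_l]$. Let $\tilde\Omega\succeq\Omega$ be an identified variance bound matrix, meaning that $\tilde\Omega_{jl}=0$ whenever $p_{jl}=0$. Write $\tilde\Omega_{/p}$ for the matrix with entries $\tilde\Omega_{jl}/p_{jl}$, where $0/0=0$. The usual bound for the IPW variance, and its estimator, are
$$V_n=u'\tilde\Omega u,\qquad \hat V=(u\circ D)'\,\tilde\Omega_{/p}\,(u\circ D).$$

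The variance removed by the adjustment is $\Delta_n=u'\Omega u-s_n^2=2u'\Omega f-f'\Omega f$. We estimate it by
$$\hat\Delta=\mathrm E^*[2\tilde u'\Omega\hat f-\hat f'\Omega\hat f].$$

**Theorem 4.** *Suppose that the conditions of Theorem 3 hold and that $\|\tilde\Omega_{/p}\|=O(1)$. Then $\hat V-V_n\to_p0$, $\hat\Delta-\Delta_n\to_p0$, and*
$$s_n^2\le V_n-\Delta_n\le V_n+o(1).$$
*If $\liminf(V_n-\Delta_n)>0$, the interval*
$$\hat\mu^{\mathrm{Norm}}\pm z_{1-\alpha/2}\sqrt{(\hat V-\hat\Delta)_+/n}$$
*has limiting coverage at least $1-\alpha$, where $z_{1-\alpha/2}$ is the standard normal quantile.*

The choice $\tilde\Omega=\sigma_{\max}(\Omega)I$ always meets the norm requirement. No separate condition on the fourth-order design tensor is needed. Asymptotically, the interval is no longer than the IPW Wald interval built from the same bound, which may itself be invalid.

**Remark 2.** The results are asymptotic and concern the root-$n$ regime. The sequence $\bar K_n$ comes from a diagonal argument, and we give no rate of convergence. Algorithm 1 requires conditional assignment probabilities and optimization over an infinite dictionary, and we do not claim an efficient implementation. The optimality statement is relative to $\mathcal G_n$ and is not a lower bound over all estimators. Assumption 3 cannot be deleted, but we do not claim that it is necessary.

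## Appendix A: Auxiliary Lemmas

We use symmetrization, contraction, Gaussian comparison and the Gaussian Poincaré inequality in their standard forms (Boucheron, Lugosi, and Massart, 2013). We also use two properties of the projection $\Pi$ onto a closed convex set $\mathcal C$, valid for any inner product:
$$\langle x-\Pi v,\,v-\Pi v\rangle\le0\quad(x\in\mathcal C),\qquad \|\Pi v-\Pi w\|^2\le\langle\Pi v-\Pi w,\,v-w\rangle.\tag{4}$$

**Lemma A.1.** *Suppose that Assumption 3 holds. Let $F=F_n(D)$ take values in a Euclidean space of any dimension, with $\|F\|\le C$. Suppose that for every fixed $\delta>0$ there is a function $\hat F$ of $(T,D_T)$, with $T$ a $\delta$-sample, such that $\mathrm E\|\hat F-F\|^2\to0$. Then $\mathrm E\|F-\mathrm EF\|^2\to0$.*

*Proof.* For a positive semidefinite matrix $M$, the little Grothendieck inequality (Nesterov, 1998) gives
$$\max_{\|x_\alpha\|\le1}\sum_{\alpha,\beta}M_{\alpha\beta}\,x_\alpha'x_\beta\le2\max_{|t_\alpha|\le1}\sum_{\alpha,\beta}M_{\alpha\beta}\,t_\alpha t_\beta.$$
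The map $F\mapsto\mathrm{Var}(\mathrm E[F\mid D_T])$ is a positive semidefinite quadratic form in the values of a scalar function $F$. For vector-valued $F$ it follows that
$$\mathrm E\|\mathrm E[F\mid D_T]-\mathrm EF\|^2\le2C^2\theta_n(\delta).$$
By the law of total variance,
$$\mathrm E\|F-\mathrm EF\|^2\le\mathrm E\|F-\hat F\|^2+2C^2\theta_n(\delta).$$
Let $n\to\infty$ and then $\delta\to0$. ∎

**Lemma A.2.** *Under Assumptions 2 and 3, $\kappa_n\to0$.*

*Proof.* Take any sequence of symmetric matrices with $\|B\|\le1$, and set $F=\xi'B\xi/N$. Then $|F|\le b^2$. Put $e_j=\mathbf 1\{j\in T\}/\delta-1$ and
$$N\hat F=\sum_{j\ne l}B_{jl}\xi_j\xi_l(1+e_j)(1+e_l)+\sum_jB_{jj}\xi_j^2(1+e_j).$$
This is a function of $(T,D_T)$. With $B^0$ the off-diagonal part of $B$,
$$N(\hat F-F)=\sum_je_j\{2\xi_j(B^0\xi)_j+B_{jj}\xi_j^2\}+\sum_{j\ne l}B_{jl}\xi_j\xi_le_je_l.$$
Given $D$, the $e_j$ are independent and centered, with variance at most $1/\delta$. Since $\|B^0\|\le2$ and $\|B\|_F^2\le N$, the right side has second moment at most $27b^4N/\delta^2$. Lemma A.1 gives $\mathrm{Var}(F)\to0$. ∎

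Write $\mathcal U_K=\{u:N\sum_ju_j^4\le K\}$.

**Lemma A.3.** *Suppose that Assumptions 2 and 3 hold. Let $\mathcal C=\mathcal C_n$ be small, convex and symmetric. For fixed $K$, the vector $\tilde u$ of Algorithm 1 satisfies*
$$\sup_{u\in\mathcal U_K}\mathrm E|\tilde u-u|_{\mathcal C}\to0.$$

*Proof.* Take any sequence $u\in\mathcal U_K$, and let $R$ bound the norms of the elements of $\mathcal C$.

First consider independent centered variables $e_j$ with $|e_j|\le L$. The coordinates of $u$ exceeding $M/\sqrt N$ in absolute value have total squared norm at most $K/M^2$. Applying symmetrization, contraction and Gaussian comparison to the other coordinates gives
$$\mathrm E|u\circ e|_{\mathcal C}\le3LM\,\frac{\mathrm E|G|_{\mathcal C}}{\sqrt N}+\frac{LR\sqrt K}{M}.\tag{5}$$
This tends to zero when $n\to\infty$ and then $M\to\infty$.

Now decompose
$$\tilde u-u=v+u\circ(1+\xi)\circ(\mathbf 1_T/\tau-1),\qquad v=u\circ\xi.$$
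Conditionally on $(D,\tau)$, inequality (5) handles the second term with $L=bK$. It remains to show that $\mathrm E|v|_{\mathcal C}\to0$.

Fix $\delta>0$, let $T'$ be a $\delta$-sample, and put $\hat v=v\circ\mathbf 1_{T'}/\delta$. Applying (5) conditionally on $D$ gives $\mathrm E|\hat v-v|_{\mathcal C}\to0$. Let $\Pi$ be the Euclidean projection onto $\mathcal C$. By (4),
$$\|\Pi\hat v-\Pi v\|^2\le2|\hat v-v|_{\mathcal C}.$$
Lemma A.1 therefore applies to $\Pi v$, and $\mathrm E\|\Pi v-\mathrm E\Pi v\|^2\to0$. Since $\mathrm Ev=0$ and $\|v\|\le b\|u\|$,
$$\mathrm E[v'\Pi v]=\mathrm E[v'(\Pi v-\mathrm E\Pi v)]\to0.$$
Finally, the first inequality in (4) gives $\|\Pi v\|^2\le v'\Pi v$ and $|v|_{\mathcal C}\le v'\Pi v+R\|\Pi v\|$. Hence $\mathrm E|v|_{\mathcal C}\to0$. ∎

The next lemma places no restriction on the dependence between indicators. Its proof uses the pinning argument of Montanari (2008).

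**Lemma A.4.** *Suppose that $|\xi_j|\le b$ for all $j$. Let $(\tau,T)$ be as in Algorithm 1, and let $h$ be a bounded $\mathbb R^N$-valued function of $(\tau,T,D_T)$. Then*
$$J=\mathrm E^*\big[(\xi-\mathrm E[\xi\mid D_T])'h\big]$$
*satisfies $\mathrm EJ=0$ and $\mathrm EJ^2\le b^2K\,\mathrm E\|h\|^2$.*

*Proof.* Conditioning on $(\tau,T,D_T)$ shows that $\mathrm EJ=0$.

The variable $J$ is a function of $D$. For a fixed set $S$, let $\omega(S)=\mathrm{Var}(\mathrm E[J\mid D_S])$, which is increasing in $S$. The conditional Cauchy–Schwarz inequality gives
$$\mathrm E\big[\mathrm{Cov}(J,\xi_j\mid D_S)^2\big]\le b^2\{\omega(S\cup\{j\})-\omega(S)\}.$$
Let $T_t$ be a $t$-sample and put $a(t)=\mathrm E\,\omega(T_t)$. Differentiating the product measure,
$$a'(t)=\sum_j\mathrm E\big[\omega(T_t\cup\{j\})-\omega(T_t\setminus\{j\})\big]\ge b^{-2}\,\mathrm E\|\mathrm{Cov}(J,\xi\mid D_{T_t})\|^2.\tag{6}$$
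Since $0\le a(t)\le\mathrm EJ^2$, averaging over $t\in[1/K,2/K]$ gives
$$\mathrm E\|\mathrm{Cov}(J,\xi\mid D_T)\|^2\le b^2K\,\mathrm EJ^2.$$
Therefore
$$\mathrm EJ^2=\mathrm E\big[J\,(\xi-\mathrm E[\xi\mid D_T])'h\big]=\mathrm E\big[\mathrm{Cov}(J,\xi\mid D_T)'h\big]\le\big(b^2K\,\mathrm EJ^2\ \mathrm E\|h\|^2\big)^{1/2},$$
which is the claim. ∎

## Appendix B: Proofs for the Results in Section 4

### B.1 Proof of Lemma 1

Put $s^2=r'\Omega r$. By the definition of $\psi$ and the condition $r'\Omega w=0$,
$$\frac{d}{dt}\Big\{e^{t^2s^2/2}\varphi(tr+w)\Big\}=\mathrm i\,e^{t^2s^2/2}\,r'\psi(tr+w).$$
Integrate from $0$ to $t$, use $|r'\psi|\le2|r|_{\mathcal S_K}$, and divide by $e^{t^2s^2/2}$. ∎

### B.2 Proof of Theorem 1

The last sentence of the theorem follows from Lemma A.2 and the equivalence.

**(i) implies (ii).** We show that each dictionary element can be recovered from a very noisy copy of its index $v$. Such a copy carries little information, which forces the dictionary to be small.

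*Step 1: a potential with a nearly low-rank Hessian.* Let $H(v)=\varphi(v)e^{v'\Omega v/2}$. Then
$$\nabla H(v)=\mathrm i\,e^{v'\Omega v/2}\psi(v).$$
Because $e^{-v'\Omega v/2}\le1$, it suffices to prove that $\{\nabla L(v):\|v\|\le K\}$ is small when $L$ is the real or imaginary part of $H$.

With $m(v)=\mathrm E[\xi e^{\mathrm i\xi'v}]$, a second differentiation gives
$$e^{-v'\Omega v/2}\,\nabla^2H(v)=-\mathrm E\big[(\xi\xi'-\Omega)e^{\mathrm i\xi'v}\big]+\mathrm i\,m(v)v'\Omega+\mathrm i\,\Omega v\,m(v)'+\varphi(v)\,\Omega vv'\Omega.$$
The last three terms have rank at most one, and $\|m(v)\|^2\le2\sigma$.

The real and imaginary parts of the first term have the form $M=\mathrm E[(\xi\xi'-\Omega)Y]$ for a real variable $|Y|\le1$. Thus $\|M\|\le2\sigma$ and
$$\|M\|_F^2=\mathrm E\big[Y\{\xi'M\xi-\operatorname{tr}(M\Omega)\}\big]\le2\sigma N\kappa_n.$$
Consequently, for a constant $C$ depending only on $\sigma$,
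$$\|\nabla L(v)\|+\|\nabla^2L(v)\|\le Ce^{\sigma\|v\|^2},\qquad \|\nabla^2L(v)\|_F^2\le C(N\kappa_n+1)e^{2\sigma\|v\|^2}.\tag{7}$$

*Step 2: noise does not change the gradient.* Fix $\lambda>0$, which may be large, and let $h=\lambda G/\sqrt N$. Constants in this step may depend on $\sigma$, $K$ and $\lambda$.

For large $n$, $\mathrm E\exp(2\sigma\|v+th\|^2)$ is bounded uniformly over $\|v\|\le K+1$ and $t\in[0,1]$. The Gaussian Poincaré inequality and (7) give, over the same range,
$$\mathrm E\big\|\nabla L(v+th)-\mathrm E\nabla L(v+th)\big\|^2\le\frac{\lambda^2}N\,\mathrm E\|\nabla^2L(v+th)\|_F^2\le\epsilon_n^2,\tag{8}$$
where $\epsilon_n^2$ is a constant multiple of $\kappa_n+1/N$. By (i), $\epsilon_n\to0$.

Let $R(v)=\mathrm EL(v+h)-L(v)$. Since $\mathrm Eh=0$,
$$|R(v)|=\Big|\int_0^1\mathrm E\big[h'\{\nabla L(v+th)-\mathrm E\nabla L(v+th)\}\big]\,dt\Big|\le\lambda\epsilon_n\qquad(\|v\|\le K+1).$$
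By (7), $\|\nabla^2R\|$ is bounded on this ball. A Taylor expansion with step length $\sqrt{\epsilon_n}$ shows that $\|\nabla R(v)\|=O(\sqrt{\epsilon_n})$ uniformly over $\|v\|\le K$. Combining this with (8),
$$\sup_{\|v\|\le K}\mathrm E\|\nabla L(v+h)-\nabla L(v)\|^2\to0.\tag{9}$$

*Step 3: an information bound.* Let $\Gamma$ be a standard Gaussian vector independent of $h$. Let $v^*=v^*(\Gamma)$ be a measurable maximizer of $\Gamma'\nabla L(v)$ over $\|v\|\le K$, and put $X=v^*+h$.

Given $\Gamma$, the law of $X$ has relative entropy at most $NK^2/(2\lambda^2)$ with respect to the law of $h$. Hence the mutual information satisfies
$$I(\Gamma;X)\le\frac{NK^2}{2\lambda^2}.$$

Let $C_K=Ce^{\sigma K^2}$, with $C$ from (7). This constant does not depend on $\lambda$. Let $g(X)$ be the projection of $\nabla L(X)$ onto the ball of radius $C_K$. That ball contains $\nabla L(v^*)$, so (9) gives
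$$\mathrm E\|g(X)-\nabla L(v^*)\|^2\to0.$$

As in Russo and Zou (2016), the variational formula for relative entropy gives $t\,\mathrm E[\Gamma'g(X)]\le I(\Gamma;X)+t^2C_K^2/2$ for every $t>0$. Optimizing over $t$ yields $\mathrm E[\Gamma'g(X)]\le C_KK\sqrt N/\lambda$. By Cauchy–Schwarz,
$$\limsup_n\frac1{\sqrt N}\,\mathrm E\sup_{\|v\|\le K}\Gamma'\nabla L(v)\le\frac{C_KK}\lambda.$$
Let $\lambda\to\infty$. Since $\nabla L(0)=0$, inserting absolute values at most doubles the expected supremum. This proves (ii).

**(ii) implies (iii).** Take $\mathcal C_n=\mathcal S_1$. The laws of $\xi'r_n$ are tight. Consider a subsequence along which they converge and $r_n'\Omega r_n\to s^2$. By Lemma 1, the limiting characteristic function equals $e^{-t^2s^2/2}$ near zero. The limit therefore has the moments of $\mathcal N(0,s^2)$, and so equals that law.

**(iii) implies (i).** It suffices to treat sequences $0\preceq B\preceq I$, since any symmetric matrix of norm at most one is a difference of two such matrices. Let $r=B^{1/2}G/\sqrt N$, with $G$ independent of $D$, and let $Y=\xi'B\xi/N$.

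With probability tending to one, $\|r\|\le2$. Also $|r|_{\mathcal C_n}\to_p0$ and $r'\Omega r-\mathrm EY\to_p0$. Statement (iii) holds along every nonrandom sequence, so it holds uniformly over $\{r:\|r\|\le2,\ |r|_{\mathcal C_n}\le\epsilon_n\}$ for any $\epsilon_n\to0$. Therefore
$$\mathrm Ee^{-Y/2}=\mathrm E\varphi(r)=e^{-\mathrm EY/2}+o(1).$$
The variable $Y$ lies in $[0,b^2]$, where $x\mapsto e^{-x/2}$ is strongly convex. Hence $\mathrm{Var}(Y)\to0$. ∎

### B.3 Proof of Theorem 2

*Four-wise independence.* Let $x_1,\dots,x_4$ be distinct. An affine line over $\mathbb F_2$ has two points, so some affine function equals one at $x_1$ and vanishes at $x_2$ and $x_3$. Another equals one at $x_1$ and vanishes at $x_4$. Their product has degree at most two and, among the four points, equals one only at $x_1$. Evaluation at the four points is therefore a surjective linear map, and its value is uniform.

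*Two indistinguishable priors.* Put $\chi_x=(-1)^{q(x)}$, and let $\tilde\chi$ be an independent copy. Consider two priors on the potential outcomes.

- Under the first, $y(1)=y(0)=\tilde\chi$. The observed outcome vector is $Y=\tilde\chi$, and $\mu_n=0$.
- Under the second, $y(1)=\tilde\chi$ and $y(0)=-\tilde\chi$. Then $Y=\chi\circ\tilde\chi$ and $\sqrt n\mu_n=2W$, where $W=n^{-1/2}\chi'Y$.

The possible sign vectors form a group. Under both priors, $(\chi,Y)$ is therefore a pair of independent draws from the design. If $|W|\ge2^\ell$, at least one of $|\sqrt n\hat\mu|$ and $|\sqrt n\hat\mu-2W|$ is at least $2^\ell$. The maximum in the theorem is thus at least $\frac12\mathrm P(|W|\ge2^\ell)$.

*The tail of $W$.* The variable $W$ has the law of $W_m=2^{-m/2}\sum_x(-1)^{q(x)}$. Write $x=(x^1,z)$ and $q(x)=x^1L(z)+q_1(z)$. Here $L$ is a uniform affine function and $q_1$ is an independent uniform quadratic. Summing over $x^1$,
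$$W_m=2^{-(m-2)/2}\sum_{z:L(z)=0}(-1)^{q_1(z)}.$$
With probability $1-2^{-(m-1)}$, $L$ is nonconstant. Conditionally on this event, the sum runs over an affine space of dimension $m-2$, and $W_m$ has the law of $W_{m-2}$.

Iterating down to dimension $2\ell$ succeeds with probability at least $1/2$. In that dimension, the polynomial is constant with probability $2^{-(2\ell^2+\ell)}$, and then $|W_{2\ell}|=2^\ell$. Hence
$$\tfrac12\mathrm P(|W|\ge2^\ell)\ge2^{-(2\ell^2+\ell+2)}\ge2^{-5\ell^2}.$$

Finally, suppose that estimators as in the last statement existed. For fixed $\ell$, applying that statement to the maximizing outcomes would give $2^{-5\ell^2}\le2\exp\{-4^\ell/(2C^2)\}$. This fails for large $\ell$. ∎

## Appendix C: Proofs for the Results in Section 5

### C.1 Proof of Theorem 3

The vector $\hat f$ is a bounded function of $(\tau,T,D_T)$. Part (i) follows from Lemma A.4 and the unbiasedness of IPW.

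*Step 1: choice of $\bar K_n$.* Fix $K$. By Theorem 1 and the bound $\|A^{-1}\|\le K$, the symmetric convex classes $\mathcal F$, $A\mathcal F$ and $\Omega\mathcal F$ are small.

The vectors $f$ and $\hat f$ are the projections of $u$ and $\tilde u$ onto $\mathcal F$ in the inner product defined by $A$. By (4),
$$K^{-1}\|\hat f-f\|^2\le(\hat f-f)'A(\hat f-f)\le2|\tilde u-u|_{A\mathcal F}.$$
Also
$$\hat\Delta-\Delta_n=\mathrm E^*\big[2(\tilde u-u)'\Omega\hat f+(2u-\hat f-f)'\Omega(\hat f-f)\big].$$
Lemma A.3 now shows that, for every fixed $K$,
$$e_n(K):=\sup_{u\in\mathcal U_K}\Big\{K\,\mathrm E\|\hat f-f\|^2+\mathrm E|\hat\Delta-\Delta_n|\Big\}\to0.$$
Choose $\bar K_n\to\infty$ slowly enough that $\max_{2\le K\le\bar K_n}e_n(K)\to0$. This choice depends only on the designs and $\mathcal G_n$.

From now on let $K=K_n$. By Assumption 1, $u\in\mathcal U_{K_n}$ for large $n$. Hence
$$K\,\mathrm E\|\hat f-f\|^2\to0,\qquad \mathrm E|\hat\Delta-\Delta_n|\to0.\tag{10}$$

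*Step 2: the population residual.* By (3) and (4),
$$r'A(g-f)\le0\qquad\text{for all }g\in\mathcal F.\tag{11}$$
Taking $g=0$ gives $r'Af\ge0$, and so $r'Ar+f'Af\le u'Au=O(1)$. In particular,
$$s_n^2=O(1),\qquad f'\Omega f=O(1),\qquad \|r\|=O(\sqrt K).$$
Taking $g=\pm KA^{-1}x$ for $x\in\mathcal S_K$ gives
$$|r|_{\mathcal S_K}\le\frac{r'Af}{K}\le\frac{u'Au}{4K}\to0.\tag{12}$$
For fixed $t$, we have $|t|\,\|r\|\le K$ for large $n$. Lemma 1 with $w=0$ yields $\xi'r\approx\mathcal N(0,s_n^2)$.

*Step 3: proof of (ii).* Put $F=\xi'f$. By the definition of the estimator,
$$\sqrt n(\hat\mu^{\mathrm{Norm}}-\mu_n)=\xi'r+\mathrm E^*\big[\mathrm E[F\mid D_T]\big]-\mathrm E^*\big[(\xi-\mathrm E[\xi\mid D_T])'(\hat f-f)\big].$$
The last term tends to zero in $L^2$, by Lemma A.4 and (10).

For the middle term, note that $\mathrm EF=0$ and $\mathrm EF^2=O(1)$. Truncating $F$ at $\pm M$ gives
$$\mathrm E\big|\mathrm E[F\mid D_T]\big|\le M\sqrt{\theta_n(2/K)}+\frac{2\,\mathrm EF^2}{M}.$$
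Assumption 3 and monotonicity imply $\theta_n(2/K_n)\to0$. Letting $n\to\infty$ and then $M\to\infty$ shows that the middle term vanishes in $L^1$. Together with Step 2, this proves (ii).

*Step 4: proof of (iii).* For every $g\in\mathcal G_n$,
$$s_n^2\le r'Ar\le(u-g)'A(u-g)=n\,\mathrm{Var}\{\hat\mu(g)\}+\|u-g\|^2/K.$$
The last term tends to zero uniformly in $g$.

*Step 5: proof of (iv).* The claim is trivial if $s=0$, so assume $s>0$. Put $v=u-g_n$. Inequality (11) says that $r'Av\ge r'Ar$, which implies
$$r'\Omega v\ge s_n^2+\frac{\|r\|^2-r'v}{K}\ge s_n^2-\frac{\|v\|^2}{4K}.$$
The ratio $\beta_n=r'\Omega v/s_n^2$ is bounded by Cauchy–Schwarz, and the display shows that $\liminf\beta_n\ge1$.

Let $w=v-\beta_nr$. Then $r'\Omega w=0$, $w'\Omega w\le v'\Omega v=O(1)$ and $\|w\|=O(\sqrt K)$. By Lemma 1 and (12), for each fixed $t$,
$$\varphi(tv)=e^{-t^2\beta_n^2s_n^2/2}\,\varphi(tw)+o(1).$$
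Along a further subsequence, $\beta_n\to\beta\ge1$ and $\xi'w$ converges in distribution to a law $\nu_0$. Therefore
$$Q=\mathcal N(0,s^2)*\mathcal N\big(0,(\beta^2-1)s^2\big)*\nu_0.\qquad∎$$

### C.2 Proof of Theorem 4

Consistency of $\hat\Delta$ is part of (10). Moreover,
$$V_n-\Delta_n=s_n^2+u'(\tilde\Omega-\Omega)u\ge s_n^2,$$
and Theorem 3(iii) with $g=0$ gives $\Delta_n\ge-o(1)$.

The estimator $\hat V$ is unbiased for $V_n$. Set to zero the coordinates of $u$ that exceed $M/\sqrt N$ in absolute value. By Assumption 1, this changes $\hat V$ by $O(1/M)$ under every assignment, and so changes its mean by $O(1/M)$. It therefore suffices to prove consistency when $\max_j|u_j|\le M/\sqrt N$.

Put $v=u\circ\pi$ and $B=\operatorname{diag}(v)\,\tilde\Omega_{/p}\operatorname{diag}(v)$, so that $\|B\|=O(M^2/N)$. Since $u\circ D=v+v\circ\xi$,
$$\hat V-\mathrm E\hat V=2(v\circ\tilde\Omega_{/p}v)'\xi+\{\xi'B\xi-\operatorname{tr}(B\Omega)\}.$$
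The first term has variance $O(M^2/N)$. The second has expected absolute value $O(M^2\kappa_n)$, which vanishes by Lemma A.2.

For coverage, consider any subsequence along which $s_n\to s$ and $V_n-\Delta_n\to\bar s^2$. Then $\bar s>0$ and $\bar s\ge s$. By Theorem 3(ii) and Slutsky's lemma, the coverage converges to $\mathrm P(|\mathcal N(0,s^2)|\le z_{1-\alpha/2}\bar s)\ge1-\alpha$. ∎

## Appendix D: Checking the Conditions for the Designs in Section 3

### D.1 Proof of Proposition 1

For a centered function $F$ of the candidate assignment, write $F_S=\mathrm E[F\mid Z_S]$. Let $a(t)=\mathrm EF_T^2$, where $T$ is a $t$-sample.

*Condition (2) implies (1).* This is the standard localization argument; see Chen and Eldan (2022). Given $Z_S$, put $g_l=F_{S\cup\{l\}}-F_S$. Then
$$\sum_l\mathrm{Var}(g_l\mid Z_S)=\mathrm{Cov}\Big(F,\sum_lg_l\,\Big|\,Z_S\Big).$$
By Cauchy–Schwarz and (2), this sum is at most $\eta\,\mathrm{Var}(F\mid Z_S)$. The derivative formula in (6) then gives
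$$a'(t)\le\frac{\eta}{1-t}\{\mathrm{Var}(F)-a(t)\}.$$
Integrating, $\mathrm{Var}(F)-a(t)\ge(1-t)^\eta\,\mathrm{Var}(F)$.

*Condition (1) rules out sparse prediction.* Let $t\le\delta_0/2$, and let $T$ and $T'$ be independent $t$-samples. Let $\bar F$ be the average of $F_T$ over $T$, a centered function of $Z$. Comparing both $F_T$ and $F_{T'}$ with $F_{T\cup T'}$ gives
$$\mathrm E(F_T-\bar F)^2=\tfrac12\mathrm E(F_T-F_{T'})^2\le2\{a(2t)-a(t)\}.$$
Condition (1) remains valid at smaller sampling rates, and $F_T$ is a predictor of $\bar F$ based on $Z_T$. Hence $\gamma\,\mathrm E\bar F^2\le\mathrm E(F_T-\bar F)^2$. It follows that
$$a(t)=\mathrm E\bar F^2+\mathrm E(F_T-\bar F)^2\le\frac4\gamma\{a(2t)-a(t)\}.$$
Thus $a(t)\le a(2t)/(1+\gamma/4)$. Writing $\theta^Z$ for the predictability of the candidate assignment, we obtain $\theta^Z(2^{-l}\delta_0)\le(1+\gamma/4)^{-l}$ for all integers $l\ge0$.

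*Restriction to $\mathcal A$.* Let $\mathrm E_{\mathcal A}$ denote expectation under the accepted law. For $|F|\le1$, put $F_0=F-\mathrm E_{\mathcal A}F$. The variable $F_0\mathbf 1_{\mathcal A}$ is bounded by two and is centered under the candidate law. For a $t$-sample $T$,
$$\mathrm E_{\mathcal A}\big(\mathrm E_{\mathcal A}[F_0\mid Z_T]\big)^2\le2\,\mathrm E_{\mathcal A}\big|\mathrm E_{\mathcal A}[F_0\mid Z_T]\big|\le\frac2p\,\mathrm E\big|\mathrm E[F_0\mathbf 1_{\mathcal A}\mid Z_T]\big|\le\frac4p\sqrt{\theta^Z(t)}.$$

*The exposure mapping.* Let $N_j$ be the set of coordinates on which $D_j$ depends. Constant indicators can be ignored. For each pair $(j,l)$ with $l\in N_j$, toss an independent coin with success probability $\delta^{1/|N_j|}$. Put $j$ in $T$ if all its coins succeed, and put $l$ in $T'$ if any of its coins succeeds.

Then $T$ is a $\delta$-sample, and $D_T$ is determined by $T$ and $Z_{T'}$. The events $\{l\in T'\}$ are independent, with probabilities at most $d\delta^{1/d}$. For small $\delta$, therefore,
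$$\theta_n(\delta)\le\frac4p\sqrt{\theta^Z(d\delta^{1/d})},$$
which proves Assumption 3.

*Assumption 2.* Under the candidate law, predict $F=v'D$ from a $\delta_0$-sample $T$ by
$$\hat F=\sum_jv_jD_j\,\delta_0^{-|N_j|}\,\mathbf 1\{N_j\subset T\}.$$
Given $Z$, this predictor is unbiased. Each $N_j$ meets at most $d^2$ of the sets $N_l$, so $\mathrm E(\hat F-F)^2\le d^2\delta_0^{-d}\|v\|^2$. By (1),
$$\mathrm{Var}(v'D)\le\gamma^{-1}d^2\delta_0^{-d}\|v\|^2.$$
Restriction to $\mathcal A$ multiplies this bound by at most $1/p$. The lower bound on the $\pi_j$ now gives Assumption 2. ∎

*The designs listed after the proposition.* For complete randomization of $m\ge2$ units to any number of arms, the variance formula for linear permutation statistics gives the inequality in (2) with constant $m/(m-1)\le2$. Conditioning leaves a complete randomization, and independent strata preserve the constant.

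For binary assignments with nonpositive conditional correlations, the correlation matrix of the nondegenerate coordinates is $I-M$, where $M$ has nonnegative entries. Since $I-M\succeq0$, we have $x'(I-M)x\le\|x\|^2+|x|'M|x|\le2\|x\|^2$.

### D.2 Verification of the examples

*Example 1.* The acceptance probability has a positive limit, and all marginals equal $1/2$ by symmetry. Proposition 1 therefore applies.

The scaled IPW error is $2n^{-1/2}\sum_ix_i\chi_i$. It converges, with its second moment, to $2X$, where $X$ is a standard normal variable conditioned on $|X|\notin(a_1,a_2)$. Given $a_2$, choose $a_1$ so that $\mathrm P(|X|\ge a_2)=1/4$. As $a_2\to\infty$, we have $a_1\to0$ and $\mathrm{sd}(X)/a_2\to1/2$. For a sufficiently large fixed $a_2$,
$$a_1<1.96\,\mathrm{sd}(X)<a_2,$$
so the limiting coverage is $3/4$.

*Example 2.* The assignment is a function of $\zeta+U'G$, and the pairs $(\zeta_l,\zeta_l+U_l'G)$ are independent with a common maximal correlation $\rho<1$. The maximal correlation between two vectors formed from independent pairs is the largest of the individual maximal correlations (Witsenhausen, 1975). Hence every function $F$ of $\chi$ satisfies $\mathrm E\,\mathrm{Var}(F\mid\zeta)\ge(1-\rho^2)\mathrm{Var}(F)$.

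Given $\zeta$, the assignments are independent. For a $\frac12$-sample $T$, it follows that
$$\mathrm E\,\mathrm{Var}(F\mid\chi_T)\ge\mathrm E\,\mathrm{Var}(F\mid\zeta,\chi_T)\ge\tfrac12(1-\rho^2)\,\mathrm{Var}(F).$$
This is (1). The marginals equal $1/2$, so Proposition 1 applies.

For the $l$th outcome vector, the scaled IPW error is $2U_l'\chi$. Let $\chi^0$ be the assignment obtained by replacing $\zeta_l$ with zero. It is independent of $\zeta_l$, and
$$U_l'(\chi-\chi^0)=2\zeta_l\,n^{-1/2}\,\#\{i:\chi_i\ne\chi_i^0\}.$$
Let $\phi$ be the standard normal density. Given $\zeta$, the count is a sum of independent indicators, with mean $n^{-1/2}\sum_i\phi((U\zeta)_i)+O(1)$ and variance $O(\sqrt n)$. The bivariate CLT, applied to pairs of rows of $U$, shows that $n^{-1}\sum_i\phi((U\zeta)_i)\to_p\bar\phi:=\int\phi^2>0$. Uniformly in $l$, therefore,
$$U_l'\chi=U_l'\chi^0+2\bar\phi\,\zeta_l+o_p(1).$$
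Every limiting characteristic function of $U_l'\chi$ has the factor $\cos(2\bar\phi t)$. It has a zero, so the limit is not normal.

Finally, let $\mathcal V$ be a linear model of dimension $o(n)$, and let $P$ be the orthogonal projection onto $\Omega^{1/2}\mathcal V$. The scaled outcome vectors $u^{(l)}=(U_l',-U_l')'$ are orthogonal, each with squared norm two. The optimal adjustment term for $u^{(l)}$ has variance $\|P\Omega^{1/2}u^{(l)}\|^2$. These variances sum to at most $2\sigma\dim\mathcal V=o(n)$. For all but $o(n)$ values of $l$, the adjustment is therefore asymptotically negligible and leaves the limit laws unchanged. ∎
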